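# Sequential Learning over Self-Ranked Lists: Finding the Right Order from Pairs That Always Contradict the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask what the block algorithm SAROS of Burashnikova, Maximov and Amini learns when it also ranks the lists on which it is trained. A block consists of skipped items followed by clicked ones, so every training pair then contradicts the current model. Such pairs are generally considered unusable without randomization or debiasing. We show that SAROS needs neither. For linear scores and diverse candidate items, after $T$ lists of length $m$, the mean squared angle between the deployed weights and the true preference vector is $O(1/m+1/T)$. The link between utility and clicks may be unknown, vary with the position, and change from one user to the next. On every such instance the long-run error is of exact order $1/m$, and we find its leading constant for items that are uniform in a ball. The error can stay bounded away from zero if a click is compared with all the skips above it, if the items have only one feature, or if the lists are shown in random order.

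## 1 Introduction

Recommender Systems (RS) are mostly trained on implicit feedback, and they collect this feedback on lists that they have ordered themselves. The model therefore shapes the data from which it learns.

Burashnikova, Maximov and Amini (2019) proposed SAROS, which cuts the session of each user into blocks of skipped items followed by clicked ones and takes one gradient step on the pairwise ranking loss of each block. Their analysis, like that of its extension (Burashnikova et al. 2020), supposes that the displayed items are i.i.d. and unaffected by learning. It is natural to ask what happens when SAROS orders the items by its own scores.

There is good reason to expect failure. Within a block, the clicked items come after the skipped ones and hence have lower scores. The model misorders every one of its training pairs, even when its ranking is perfect.

In this paper, we prove that SAROS nevertheless learns the right order. Its weights shrink to a size proportional to the step size, but their direction approaches the true one, with a long-run squared error of exact order $1/m$ on lists of length $m$. Two effects explain this. First, blocks compare only nearby positions, so the pressure to reverse the ranking adds up to $O(1)$ per list, while the useful signal grows linearly with $m$. Second, the noise in the updates keeps the weights away from the origin, where their direction would be lost.

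Section 2 reviews earlier work, and Section 3 defines the closed-loop problem. Section 4 states the guarantees, which Section 5 contrasts with three neighbouring settings. Section 6 concludes. All proofs are in the Appendix.

## 2 Related work

Joachims (2002) proposed to prefer a clicked item to the items skipped above it. All such preferences oppose the presented order, and learners trained on them tend to reverse it (Radlinski and Joachims 2006; Joachims, Swaminathan and Schnabel 2017). Two families of remedies have been developed.

The first changes the display. FairPairs swaps neighbouring items at random (Radlinski and Joachims 2006). The work closest to ours is on the preference perceptron, whose regret bound is in terms of how informative the feedback is (Shivaswamy and Joachims 2015). Raman et al. (2013) showed that it can be unstable under noisy clicks and stabilized it by perturbing the list. Other online rankers sample their lists or explore explicitly (Zoghi et al. 2017; Oosterhuis and de Rijke 2018; Li, Lattimore and Szepesvári 2019; Jia et al. 2021).

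The second family reweights the clicks using an estimated model of position bias (Joachims, Swaminathan and Schnabel 2017). Estimators that average individually transformed clicks can be unbiased only if click probabilities are affine in relevance (Oosterhuis 2022).

Unknown monotone links are handled by the Isotron and its successors, which fit one link common to all observations (Kalai and Sastry 2009; Kakade et al. 2011; Hu, Tian and Yang 2024). Rank estimators allow the link to depend on the individual (Abrevaya 2000), and differences between sorted neighbours are a classical way to remove a nuisance function (Yatchew 1997). In these works, the learner's ranking does not affect the responses. Diverse features are known to replace exploration in contextual bandits (Bastani, Bayati and Khosravi 2021). Local moves are also known to be nearly optimal in self-organizing lists, where there are no features and no position bias (Coester 2026).

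Our setting differs in that the display is deterministic, no link or propensity is estimated, and only contradicting pairs are used. To our knowledge, no recovery guarantee from noisy clicks was known under these conditions. The proof borrows the perceptron argument (Novikoff 1962) and the level-set comparison used for monotone conservative difference schemes (Crandall and Majda 1980). The growth of a norm under orthogonal updates also appears in the study of scale-invariant networks (Arora, Li and Lyu 2019).

## 3 Problem Setting and Framework

We write $[m]=\{1,\dots,m\}$ and fix $m\ge2$. An item, or a user–item pair, is a vector $x$ in the unit ball of $\mathbb R^d$. Scores are linear in $x$, which makes the ranking loss convex.

When user $t\in[T]$ arrives, the system holds weights $\omega_t$. Let $v_t=\omega_t/\|\omega_t\|$, or an arbitrary unit vector if $\omega_t=0$. The system receives $n\ge m$ candidates. It displays the $m$ best ones, $x_1,\dots,x_m$, in decreasing order of the score $s_k=\langle v_t,x_k\rangle$. The user clicks ($y_k=1$) or skips ($y_k=0$) each of them.

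A *run* is a maximal interval of positions with the same feedback. A *block* $\mathrm N\sqcup\Pi$ is a run $\mathrm N$ of skips together with the run $\Pi$ of clicks that follows it, as in the pseudo-code of Burashnikova et al. (2020). Initial clicks and final skips belong to no block.

### 3.1 Learning Objective

The utility of $x$ is $u=\langle\omega_*,x\rangle$ for an unknown unit vector $\omega_*$. We measure the error by the angle $\theta_t\in[0,\pi]$ between $v_t$ and $\omega_*$. We also use the pairwise regret
$$\mathcal R_t=\mathbb E_{x,x'}\big[\,|u-u'|\,\mathbf 1\{(s-s')(u-u')<0\}\big],$$
where $x,x'$ are independent candidates with scores $s,s'$ and utilities $u,u'$.

### 3.2 Algorithm SAROS in Closed Loop

The loss of a block is the mean logistic loss of its pairs, without regularization:
$$\widehat{\mathcal L}_{\mathrm N\sqcup\Pi}(\omega)=\frac1{|\mathrm N||\Pi|}\sum_{i\in\Pi}\sum_{j\in\mathrm N}\log\big(1+e^{-\langle\omega,x_i-x_j\rangle}\big).$$

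> **Algorithm** SAROS in closed loop
>
> **Input:** step size $\eta>0$, initial weights $\omega_1$.
>
> **For** $t=1,\dots,T$:
> 1. Display the $m$ best candidates in the order given by $v_t$ and observe the clicks.
> 2. Set $\omega\leftarrow\omega_t$. For each block in turn, set $\omega\leftarrow\omega-\eta\nabla\widehat{\mathcal L}_{\mathrm N\sqcup\Pi}(\omega)$.
> 3. Set $\omega_{t+1}\leftarrow\omega$.

SAROS also has two thresholds on the number of blocks per user. As in the original analysis, we take them to be inactive.

## 4 Analysis

The links and the candidate distribution below may depend arbitrarily on the user and on the past. They are fixed before that user's candidates are drawn, and the algorithm does not know them.

**Assumption 1 (clicks).** *Given the past and the candidates, the clicks are independent and $\mathbb P(y_k=1)=g_k(u_k)$, where $u_k=\langle\omega_*,x_k\rangle$. For constants $\varepsilon,\alpha,L>0$ and $V\ge0$:*

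1. *$g_k$ maps $[-1,1]$ into $[\varepsilon,1-\varepsilon]$;*
2. *$\alpha(b-a)\le g_k(b)-g_k(a)\le L(b-a)$ for $a\le b$;*
3. *$\sum_{k<m}\|g_{k+1}-g_k\|_\infty\le V$.*

For example, in the position-based model $g_k$ is a fixed link multiplied by a decreasing examination probability, and the third condition holds with $V=1$. Position effects that are not affine are also allowed.

**Assumption 2 (candidates).** *We have $d\ge2$ and $m\le n\le Dm$ for a constant $D$. The candidates of a user are i.i.d., and their orthogonal projection on any plane has density at most $D$.*

The symbols $c,C,m_0$ denote positive constants that depend only on $\varepsilon,\alpha,L,V,D$. The values of $c$ and $C$ may change from line to line.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\eta\le m^{-3}$ and $\|\omega_1\|\le1$.*

*(a) For every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\theta_t^2+\mathcal R_t\big]\le C\left(\frac1m+\frac{1+\|\omega_1\|/\eta}{T}\right).$$

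*(b) If $m\ge m_0$, then for all sufficiently large $T$,*
$$\frac cm\le\frac1T\sum_{t=1}^T\mathbb E\,\theta_t^2\le\frac Cm,\qquad c\,\eta m\le\frac1T\sum_{t=1}^T\mathbb E\|\omega_t\|\le C\eta m .$$

For $\omega_1=0$ the bound in (a) is $C(1/m+1/T)$ however small $\eta$ is, so the step size needs no tuning. The theorem also covers a start from the exactly reversed ranking. By (b), the mean logistic test loss of the iterates is $\log2+O(\eta m)$. In that measure they are hardly better than the zero vector, although they rank almost perfectly.

For symmetric candidates, the leading constant has a simple form.

**Theorem 2.** *In the setting of Theorem 1, let $n=m$, let the candidates be uniform in the unit ball, and let all links equal a fixed $g$. Put $\kappa=\mathbb E[u\,g(u)]$, the covariance between the utility of an item and its click. Then, for fixed $d$ and $g$,*
$$\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \left|\frac mT\sum_{t=1}^T\mathbb E\sin^2\theta_t-\frac1\kappa\right|=0 .$$

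For $g(u)=\frac12+\beta u$ with $0<\beta<\frac12$, the long-run error is thus asymptotic to $(d+2)/(\beta m)$.

The proof of Theorem 1 first shows that neighbouring displayed items have close utilities. This step holds for arbitrary, even adversarial, candidates (Lemma 6), but it does not distinguish the true order from its reverse. The second step shows that the reversed order is unstable, and this is where the noise is needed.

## 5 Compared Approaches and Results

We now vary three features of the setting, one at a time.

- **Skip-above** displays the same sorted lists. It takes one gradient step per user on the mean logistic loss of all pairs $j<i$ with $y_j=0$ and $y_i=1$, if there are any.
- **One feature** is closed-loop SAROS with $d=1$.
- **Open loop** displays $m$ i.i.d. items in random order, with a common link. Given the clicks, every block loss then has expectation $\mathcal L(\omega)=\mathbb E\log(1+e^{-\langle\omega,x^+-x^-\rangle})$, where $x^+$ and $x^-$ are independent items conditioned on a click and on a skip. This is the objective of the original analysis and of BPR (Rendle et al. 2009).

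**Proposition 1.**

*(a) Under Assumptions 1 and 2, skip-above has $\liminf_T\frac1T\sum_{t\le T}\mathbb E\,\theta_t\ge c$ for every $m$ and every $\eta>0$.*

*(b) Let $d=1$, $n=m$, $\eta\le m^{-3}$ and $\|\omega_1\|\le1$, with candidates uniform on $[-1,1]$. Under Assumption 1, SAROS has $\liminf_T\frac1T\sum_{t\le T}\mathbb P(\theta_t=\pi)\ge\varepsilon^2/13$ for every $m$.*

*(c) There are a link and a candidate distribution in $\mathbb R^2$, satisfying Assumptions 1 and 2, for which the minimizer of $\mathcal L$ makes a positive angle with $\omega_*$ that does not depend on $m$.*

On the instance in (c), with long lists, SAROS is therefore more accurate when trained on its own rankings than the exact minimizer of the loss on randomized lists.

## 6 Conclusion

We have shown that SAROS, trained only on pairs that contradict it, finds the true ranking direction up to a squared error of exact order $1/m$ under unknown links and position bias. We have also shown that this fails for the classical skip-above rule, and in dimension one.

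The results concern time averages, linear scores and click probabilities bounded away from zero. The constant $D$ necessarily grows with $d$, so lists must be long compared with the dimension. At fixed $m$ the error does not vanish, unlike the average regret of exploring algorithms. Active thresholds and the joint learning of user and item embeddings remain open.

## A Proofs

The table collects the notation. We drop the index $t$ when discussing a single list.

| Symbol | Meaning |
|---|---|
| $a_k$ | $1/\lvert\Pi\rvert$ if $k\in\Pi$; $-1/\lvert\mathrm N\rvert$ if $k\in\mathrm N$; $0$ outside the blocks |
| $F_k$ | $-\sum_{j\le k}a_j$ |
| $\Delta$ | $\sum_ka_kx_k$ |
| $\xi$, $G$ | $\langle\omega_*,\Delta\rangle$ and $-\langle v,\Delta\rangle$ |
| $Q$ | $\sum_{k<m}(u_{k+1}-u_k)^2$ |
| $z_t$, $R_t$, $Z_t$ | $2\omega_t/\eta$, $\lVert z_t\rVert$ and $\langle\omega_*,z_t\rangle$ |
| $e$ | for $d\ge2$, a unit vector orthogonal to $v$ with $\omega_*=v\cos\theta+e\sin\theta$ |
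| $\mathbb E_y$ | expectation over the clicks, given the list |
| $\mathbb E_t$, $\mathbb P_t$ | conditional on everything fixed before the candidates of user $t$ are drawn |
| $\rho$ | $1-\varepsilon$ |

Let $[i,j]$ be the run containing $k$. If it is a run of skips with $j=m$, or of clicks with $i=1$, then $a_k=F_k=0$. Otherwise $F_k=\frac{k-i+1}{j-i+1}$ for a skip and $F_k=\frac{j-k}{j-i+1}$ for a click. In particular $0\le F_k\le1$, and $F_k=1$ when $y_k=0$ and $y_{k+1}=1$. Since $\sum_ka_k=0$, summation by parts gives
$$\Delta=\sum_{k<m}F_k(x_{k+1}-x_k),\qquad 0\le G\le2,\qquad \mathbb E_yG\ge\varepsilon^2(s_1-s_m).\tag{1}$$

### A.1 The block coefficients

In Lemmas 1–3, the $y_k$ are independent with mean vector $p\in[\varepsilon,1-\varepsilon]^m$. The function $\bar a_k(p)=\mathbb E\,a_k$ is multilinear, and
$$\partial_j\bar a_k=\mathbb E[a_k\mid y_j=1]-\mathbb E[a_k\mid y_j=0].$$

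**Lemma 1.** *We have $\partial_j\bar a_k\le0$ for $j\ne k$, and $\partial_j\bar a_k\le-\varepsilon^2/2$ for $|j-k|=1$.*

**Proof.** Switch $y_j$ from $0$ to $1$. If $y_k=0$, the run of $k$ can only shrink, and if it belonged to a block it still does. If $y_k=1$, the run can only grow, and if it contained position $1$ it still does. In both cases $a_k$ does not increase.

Let $j=k+1$. If $y_k=0$ and the run of $k$ starts at $k$, the switch takes $a_k$ from at least $-1/2$ to $-1$. Let $j=k-1$. If $y_k=1$ and the run of $k$ ends at $k$, the switch takes $a_k$ from $1$ to at most $1/2$. Each of these events is independent of $y_j$ and has probability at least $\varepsilon^2$. ∎

**Lemma 2.** *Put $\delta_0=\delta_m=1$ and $\delta_j=|p_{j+1}-p_j|$ for $0<j<m$. Then*
$$|\bar a_k|+|\partial_k\bar a_k-1|+|\mathbb EF_k-\tfrac12|\le C\sum_{j=0}^m\rho^{|j-k|}\delta_j .$$
*Hence the sum of the left side over $k$ is at most $C\sum_j\delta_j$.*

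**Proof.** Take i.i.d. uniform variables $(U_j)_{j\in\mathbb Z}$. Set $y_j=\mathbf 1\{U_j\le p_j\}$ on $[m]$ and $y'_j=\mathbf 1\{U_j\le p_k\}$ on $\mathbb Z$, so that $y_k=y'_k$. Define $a'_k,F'_k$ from the run of $k$ in $y'$ by the formulas for a run inside a block.

Given $y_k=0$, this run has length $l$ with probability $l\,p_k^2(1-p_k)^{l-1}$. Thus $\mathbb E[a'_k\mid y_k=0]=-p_k$, and likewise $\mathbb E[a'_k\mid y_k=1]=1-p_k$. These values differ by $1$, and $\mathbb Ea'_k=0$. Reflection about $k$ gives $\mathbb EF'_k=\frac12-\frac12\mathbb Ea'_k=\frac12$.

Let $I$ be the run together with its two adjacent positions. If $I\subseteq[m]$ and $y=y'$ on $I$, then $(a_k,F_k)=(a'_k,F'_k)$. Given $y_k$, for $j\ne k$ the event $j\in I$ is independent of $U_j$ and has probability at most $\rho^{|j-k|-1}$. The conditional probability of disagreement is therefore at most
$$\rho^{k-1}+\rho^{m-k}+\sum_{j\in[m]\setminus\{k\}}\rho^{|j-k|-1}|p_j-p_k| .$$
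Bound $|p_j-p_k|$ by the sum of the intervening $\delta_i$ and sum the geometric series. ∎

**Lemma 3.** *For real numbers $h_k$, we have $\big\|\sum_kh_k(F_k-\mathbb EF_k)\big\|_{L^6}\le C\big(\sum_kh_k^2\big)^{1/2}$.*

**Proof.** Put $F_k^{(i)}=\mathbb E[F_k\mid y_j,\ |j-k|\le i]$ for $i\ge0$, and $F_k^{(-1)}=\mathbb EF_k$. We have $F^{(i)}_k=F_k$ unless the run of $k$ contains $k-i$ or $k+i$, which has probability at most $2\rho^i$. So the centred variables $X_k^{(i)}=F_k^{(i)}-F_k^{(i-1)}$ have $L^6$ norm at most $C\rho^{i/6}$.

For fixed $i$, they are independent when $k$ ranges over a residue class modulo $2i+1$. Independent centred variables satisfy $\|\sum X_k\|_{L^6}^2\le C\sum\|X_k\|_{L^6}^2$, by the Marcinkiewicz–Zygmund and Minkowski inequalities. The norm in the statement is thus at most $C\sum_{i\ge0}(2i+1)\rho^{i/6}(\sum_kh_k^2)^{1/2}$. ∎

### A.2 One list

Fix a list and links satisfying Assumption 1. Write $\mathbf u=(u_k)_k$ and $\mathbf g(\tau)=(g_k(\tau))_k$. For $w\in[-1,1]^m$ define
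$$H(w)=\sum_k\int_{-1}^{w_k}\bar a_k(\mathbf g(\tau))\,d\tau .$$

**Lemma 4.** *There is a constant $K>0$, depending only on $\varepsilon,\alpha,V$, such that the following hold, with $\xi_-=\max(-\xi,0)$.*

*(a) $|H(w)|\le C$ and $|H(w)-H(w')|\le C\|w-w'\|_\infty$. If $w_1\le\dots\le w_m$, then $H(w)\ge\varepsilon^2(w_m-w_1)$.*

*(b) $\mathbb E_y\xi\ge H(\mathbf u)+\frac12\alpha\varepsilon^2Q$.*

*(c) $\mathbb E_y\,\xi_-^3\le C$ and $\mathbb E_y\min(\xi,K)\ge H(\mathbf u)$.*

*(d) $\mathbb E_y\|\Delta\|^2\le Cm(1+Q)$.*

**Proof.** For $A\subseteq[m]$, let
$$\Phi_A=\sum_{k\in A}\bar a_k=-\sum_{k\notin A}\bar a_k,\qquad\text{so that}\qquad H(w)=\int_{-1}^1\Phi_{\{k:\,w_k>\tau\}}(\mathbf g(\tau))\,d\tau .$$

(a) Lemma 2 gives $\sum_k\sup_\tau|\bar a_k(\mathbf g(\tau))|\le C(2+V)$, which proves the first two bounds. Let $w$ be nondecreasing. For $\tau\in[w_k,w_{k+1})$ the integrand is the mean of $F_k$ under $\mathbf g(\tau)$, which is at least $\varepsilon^2$. Outside $[w_1,w_m)$ it vanishes.

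(b) Let $p_k=g_k(u_k)$ and $A_\tau=\{k:u_k>\tau\}$. Since $\sum_k\bar a_k=0$,
$$\mathbb E_y\xi=\sum_k\bar a_k(p)(u_k+1)=\int_{-1}^1\Phi_{A_\tau}(p)\,d\tau .$$
Fix $\tau$, and let $\nu_j\in\{0,1,2\}$ count the neighbours of $j$ on the other side of the partition $(A_\tau,A_\tau^c)$. Apply Lemma 1 to the two expressions for $\Phi_{A_\tau}$. This gives
$$\partial_j\Phi_{A_\tau}\ge\tfrac12\varepsilon^2\nu_j\quad(j\in A_\tau),\qquad \partial_j\Phi_{A_\tau}\le-\tfrac12\varepsilon^2\nu_j\quad(j\notin A_\tau).$$
Along the segment from $\mathbf g(\tau)$ to $p$, coordinate $j$ moves by at least $\alpha|u_j-\tau|$. It moves up if $j\in A_\tau$ and down otherwise. Hence
$$\Phi_{A_\tau}(p)-\Phi_{A_\tau}(\mathbf g(\tau))\ge\frac{\alpha\varepsilon^2}2\sum_j\nu_j|u_j-\tau|=\frac{\alpha\varepsilon^2}2\sum_{k<m:\ |A_\tau\cap\{k,k+1\}|=1}|u_{k+1}-u_k| .$$
The index $k$ appears for an interval of values of $\tau$ of length $|u_{k+1}-u_k|$. Integrating over $\tau$ proves (b).

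(c) Put $W=\xi-H(\mathbf u)$ and $\mu=\mathbb E_yW\ge cQ$. By (1) and Lemma 3, $\|W-\mu\|_{L^6}\le C\sqrt Q\le C\sqrt\mu$. If $\mu=0$, then $W=0$. Otherwise $W_-^3\le|W-\mu|^6/\mu^3$. In both cases $\mathbb E_yW_-^3\le C$, and the first claim follows from $|H|\le C$.

Choose a constant $K_0>0$ with $\operatorname{Var}W\le4K_0\mu$. Then
$$\mathbb E_y|W-K_0|\le\sqrt{(\mu-K_0)^2+4K_0\mu}=\mu+K_0 ,$$
so $\mathbb E_y\min(W,K_0)=\frac12(\mu+K_0-\mathbb E_y|W-K_0|)\ge0$. Let $K$ be $K_0$ plus the bound on $|H|$. Then $\min(\xi,K)\ge H(\mathbf u)+\min(W,K_0)$, which gives the second claim.

(d) By Lemma 2 and the Cauchy–Schwarz inequality,
$$\|\mathbb E_y\Delta\|\le\sum_k|\bar a_k(p)|\le C\big(2+V+L\sqrt{mQ}\big).$$
Lemma 3, applied to each coordinate in (1), gives $\mathbb E_y\|\Delta-\mathbb E_y\Delta\|^2\le C\sum_k\|x_{k+1}-x_k\|^2\le Cm$. ∎

### A.3 The sequence of weights

Define $r_t$ by $z_{t+1}=z_t+\Delta_t+r_t$. In Lemmas 5 and 6 we assume $\eta\le m^{-3}$ and $\|\omega_1\|\le1$.

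**Lemma 5.** *For all lists and clicks,*
$$-2G_t\le\langle v_t,z_{t+1}-z_t\rangle\le-G_t/2,\qquad R_{t+1}\ge R_t-4,\tag{2}$$
$$R_{t+1}^2\le R_t^2-R_tG_t+\|\Delta_t+r_t\|^2,\qquad R_{T+1}\le R_1+2m\sqrt T,\tag{3}$$
$$\|r_t\|\le\min\big(m,\ \tfrac\eta2R_tG_t+\eta m^2\big),\qquad\sum_{t\le T}\|r_t\|\le R_1+3T/m.\tag{4}$$

**Proof.** A block adds to $z$ the mean of $(1+\tanh(b_{ij}/2))(x_i-x_j)$ over $i\in\Pi$ and $j\in\mathrm N$. Here $b_{ij}=\langle\omega,x_j-x_i\rangle$ is evaluated at the current weights. There are at most $m/2$ blocks, and each moves $\omega$ by at most $2\eta$. Therefore $\|z_{t+1}-z_t\|\le2m$ and
$$\big|b_{ij}-\|\omega_t\|(s_j-s_i)\big|\le2\eta m\le\tfrac12 .$$
Since $s_j\ge s_i$, every factor $1+\tanh(b_{ij}/2)$ lies in $[\frac12,2]$. The block means of $s_j-s_i$ sum to $G_t$. This proves the first part of (2), and the second follows from $R_{t+1}\ge\langle v_t,z_{t+1}\rangle$. Expanding $\|z_{t+1}\|^2$ gives (3).

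The first part of (4) follows from $|\tanh(b/2)|\le\min(1,|b|/2)$. Summing (3) gives $\sum_tR_tG_t\le R_1^2+4m^2T$. Hence
$$\sum_t\|r_t\|\le\|\omega_1\|R_1+3\eta m^2T\le R_1+3T/m.\qquad∎$$

**Lemma 6.** *Under Assumption 1, for arbitrary candidates, $S:=\sum_{t\le T}\mathbb EQ_t\le C(T+m+R_1)$.*

**Proof.** Lemma 4(a,b) and (4) give $\mathbb EZ_{T+1}\ge cS-CT-2R_1$. Lemma 4(d) and (4) give
$$\sum_{t\le T}\mathbb E\|\Delta_t+r_t\|^2\le Cm(T+S+R_1).\tag{5}$$
By (3), $\mathbb EZ_{T+1}\le\mathbb ER_{T+1}\le R_1+C\sqrt{m(T+S+R_1)}$. Comparing the two bounds on $\mathbb EZ_{T+1}$ and solving for $S$ proves the claim. ∎

**Lemma 7.** *Under Assumptions 1 and 2:*

*(a) $\mathbb E_t(s_j-s_i)\ge c(i-j)/m$ for $j<i$. In particular, $\mathbb E_t(s_1-s_m)\ge c$ and $\mathbb E_tG_t\ge c$.*

*(b) $\mathbb E_tQ_t\ge cm\sin^2\theta_t$.*

*(c) $\mathbb P_t\big(|\langle e_t,\Delta_t\rangle|\ge c\sqrt m\big)\ge c$.*

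**Proof.** (a) The score of a candidate has a density $f\le2D$. Its distribution function is thus $2D$-Lipschitz, and it maps the sorted scores to uniform order statistics. Hence $\mathbb E_t(s_j-s_i)\ge(i-j)/(2D(n+1))$. The bound on $G_t$ follows from (1).

(b) Given $\mathbf s=(s_k)_k$, the displayed items are independent, and $x_k$ has the law of a candidate conditioned to have score $s_k$. The conditional density of $\langle e,x_k\rangle$ is at most $D/f(s_k)$. A law with density at most $M$ has variance at least $1/(12M^2)$, so
$$\sigma_k^2:=\operatorname{Var}(\langle e,x_k\rangle\mid\mathbf s)\ge f(s_k)^2/(12D^2).$$
The expected number of candidates whose score has $f(s)\le1/(4D)$ is at most $n/(2D)\le m/2$. Therefore $\mathbb E_t\sum_k\sigma_k^2\ge cm$. Conditional independence gives
$$\mathbb E_t[(u_{k+1}-u_k)^2\mid\mathbf s]\ge(\sigma_k^2+\sigma_{k+1}^2)\sin^2\theta ,$$
and (b) follows.

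(c) Given $(\mathbf s,y)$, the items are still independent. By Bayes' rule, the law of $x_k$ has density at least $\varepsilon$ with respect to its law given $\mathbf s$. Hence
$$\Gamma:=\operatorname{Var}(\langle e,\Delta\rangle\mid\mathbf s,y)\ge\varepsilon\sum_ka_k^2\sigma_k^2 .$$
Prescribing at most three clicks forces $|a_k|=1$, so $\mathbb E_t[a_k^2\mid\mathbf s]\ge\varepsilon^3$. Thus $\mathbb E_t\Gamma\ge cm$. Since $\Gamma\le m$, we get $\mathbb P_t(\Gamma\ge cm)\ge c$ for a smaller $c$.

Condition on a value of $(\mathbf s,y)$ with $\Gamma\ge cm$. Then $X=\langle e,\Delta\rangle$ is a sum of independent terms in $[-1,1]$. Its fourth central moment is at most $3\Gamma^2+4\Gamma\le C\Gamma^2$, so $\mathbb EX^4\le C(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge\Gamma/2)\ge c$. ∎

### A.4 Proof of Theorem 1

**Part (a).** Project the difference of two independent candidates on a plane containing $v_t$ and $\omega_*$. The projection has density at most $D$ and lies in a disc of radius $2$. The pair is misordered on a double wedge of area $4\theta_t$, where $|u-u'|\le|\langle\omega_*-v_t,x-x'\rangle|\le2\theta_t$. Thus $\mathcal R_t\le8D\theta_t^2$.

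It therefore suffices to prove $\sum_t\mathbb E\theta_t^2\le C\Lambda$, where $\Lambda=T/m+1+R_1$. Since $\theta_t\le\pi$, we may assume $m\ge m_0$.

*Step 1: alignment up to sign.* Lemmas 6 and 7(b) give
$$\sum_{t\le T}\mathbb E\sin^2\theta_t\le C\Lambda.\tag{6}$$

*Step 2: the weights avoid the origin.* There is a constant $c_0$ such that $\mathbb P_t(R_{t+1}\ge2c_0\sqrt m)\ge c$. Indeed, if $R_t\ge m$, this follows from (2). Otherwise $\|r_t\|\le1$ by (4), so
$$R_{t+1}\ge|\langle e_t,z_{t+1}\rangle|\ge|\langle e_t,\Delta_t\rangle|-1,$$
and Lemma 7(c) applies.

By (2), $R_t<c_0\sqrt m$ forces $R_{t-i}<2c_0\sqrt m$ for all $0\le i\le\min(t-1,c_0\sqrt m/4)$. Conditioning successively, we obtain
$$\sum_{t\le T}\mathbb P(R_t<c_0\sqrt m)\le\sum_{t\le T}\Big[(1-c)^{t-1}+(1-c)^{c_0\sqrt m/4}\Big]\le C\Lambda.\tag{7}$$

*Step 3: the reversed order is unstable.* Let $\phi\in(0,\frac12]$ be a small constant, chosen below. Call user $t$ *exceptional* if $\sin\theta_t>\phi$ or $R_t<c_0\sqrt m$. Call the other users *forward* if $\cos\theta_t>0$ and *reversed* if $\cos\theta_t<0$. By (6) and (7), the expected number of exceptional users is at most $C\Lambda$.

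Let $\psi(Z)=\max(K-Z,0)$ and $Y_t=\psi(Z_t+\xi_t)-\psi(Z_t)$. Then $\psi(Z_{t+1})-\psi(Z_t)\le Y_t+\|r_t\|$. We bound $\mathbb E_tY_t$ in each case using Lemma 4(c).

- For an exceptional user, $Y_t\le(\xi_t)_-$, so $\mathbb E_tY_t\le C$.
- For a forward user, $Z_t\ge c_0\sqrt m/2\ge2K$. Hence $Y_t\le\max((\xi_t)_--Z_t/2,\,0)\le4(\xi_t)_-^3/Z_t^2$, and $\mathbb E_tY_t\le C/m$.
- For a reversed user, $Z_t<0$. Hence $Y_t\le-\min(\xi_t,K)$, and $\mathbb E_tY_t\le-\mathbb E_tH(\mathbf u)$.

In the last case, the sequence $w_k=s_k\cos\theta_t$ is nondecreasing and $\|\mathbf u-w\|_\infty\le\phi$. Lemmas 4(a) and 7(a) give
$$\mathbb E_tH(\mathbf u)\ge\tfrac12\varepsilon^2\,\mathbb E_t(s_1-s_m)-C\phi\ge c,$$
once $\phi$ is small enough.

Now sum over $t$, using (4), $\psi\ge0$ and $\psi(Z_1)\le K+R_1$. This yields
$$c\sum_{t\le T}\mathbb P(t\text{ is reversed})\le C\Lambda .$$
Forward users have $\theta_t\le\frac\pi2\sin\theta_t$, and the expected number of other users is at most $C\Lambda$. Together with (6), this proves (a).

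**Part (b).** The upper bound on the error follows from (a). Let $\bar R$ and $\bar\theta$ be the averages of $\mathbb ER_t$ and $\mathbb E\theta_t$ over $t\le T$. For large $T$, part (a) gives $\bar\theta\le C/\sqrt m$. Summing (3) and using Lemma 7(a), (5) and Lemma 6 gives
$$cT\bar R\le R_1^2+Cm(T+m+R_1),$$
so $\bar R\le Cm$ for large $T$.

Since $e_t$ is orthogonal to $v_t$,
$$|\langle e_t,\Delta_t\rangle|\le R_{t+1}|\langle e_t,v_{t+1}-v_t\rangle|+\|r_t\|\le R_{t+1}(\theta_t+\theta_{t+1})+\|r_t\| .$$
Take square roots, then expectations, and average over $t$. By (3), shifting an index by one changes the averages by $o(1)$ as $T\to\infty$. Lemma 7(c), (4) and the Cauchy–Schwarz inequality give
$$c\,m^{1/4}\le\sqrt{2\bar R\bar\theta}+\sqrt{3/m}+o(1).$$
Thus $\bar R\bar\theta\ge c\sqrt m$ for $m\ge m_0$ and large $T$. The two upper bounds now imply $\bar R\ge cm$ and $\bar\theta\ge c/\sqrt m$. Jensen's inequality and $\|\omega_t\|=\eta R_t/2$ complete the proof. ∎

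### A.5 Proof of Theorem 2

Fix $t$. Given the score $s$ of a candidate, we have $\langle e,x\rangle=\zeta\sqrt{1-s^2}$, where $\zeta\in[-1,1]$ has a symmetric law that does not depend on $s$. Define
$$q(s)=\mathbb E[g(u)\mid s],\qquad\gamma(s)=\mathbb E[\langle e,x\rangle g(u)\mid s].$$
Since $u=s\cos\theta+\zeta\sqrt{1-s^2}\sin\theta$, the total variation of $q$ is at most $4L$, and $|\gamma|\le L\sin\theta$.

Given $\mathbf s$, the clicks are independent with means $q_k=q(s_k)$. The scores are sorted, so Lemma 2 gives
$$\sum_k\big|\mathbb E_t[F_k\mid\mathbf s]-\tfrac12\big|+\sum_k|\partial_k\bar a_k(q_1,\dots,q_m)-1|\le C.\tag{8}$$
By (1) and (8),
$$\big|\mathbb E_t[G\mid\mathbf s]-\tfrac12(s_1-s_m)\big|\le C\max_k(s_k-s_{k+1}).$$
The law of the scores does not depend on $v$ and has support $[-1,1]$. Hence $\mathbb E_tG=1+o(1)$ as $m\to\infty$, uniformly in $v$.

Given $(\mathbf s,y)$, the mean of $\langle e,x_k\rangle$ is $\gamma(s_k)/q_k$ if $y_k=1$, and $-\gamma(s_k)/(1-q_k)$ otherwise. Therefore
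$$\mathbb E_t[a_k\langle e,x_k\rangle\mid\mathbf s]=\gamma(s_k)\,\partial_k\bar a_k(q_1,\dots,q_m).$$
By rotational symmetry $\mathbb E[x\,g(u)]=\kappa\omega_*$, so $\mathbb E\gamma(s)=\kappa\sin\theta$. Since all candidates are displayed, (8) yields $\mathbb E_t\langle e,\Delta\rangle=(\kappa m+O(1))\sin\theta$. Combining the two components, uniformly in $v_t$,
$$\mathbb E_t\xi_t=-(1+o(1))\cos\theta_t+(\kappa m+O(1))\sin^2\theta_t .$$

Take expectations, average over $t\le T$, and let $T\to\infty$. By (3) and (4), every limit point of the left side has absolute value at most $3/m$. By Theorem 1, the averages of $\mathbb E(1-\cos\theta_t)$ and $\mathbb E\sin^2\theta_t$ are eventually $O(1/m)$. So every limit point of $\frac{\kappa m}T\sum_t\mathbb E\sin^2\theta_t$ is $1+o(1)$ as $m\to\infty$. ∎

### A.6 Proof of Proposition 1

(a) Write $\omega_{t+1}=\omega_t+\eta U_t$, so that $\|U_t\|\le2$. Every training pair is misordered and has logistic weight at least $1/2$. There are at most $m^2$ pairs, so
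$$\langle v_t,U_t\rangle\le-\frac1{2m^2}\sum_{j<i}(1-y_j)y_i(s_j-s_i)\le0 .$$
It follows that $\|\omega_{T+1}\|^2\le\|\omega_1\|^2+4\eta^2T$, and Lemma 7(a) gives $\mathbb E_t\langle v_t,U_t\rangle\le-c$. Hence $\mathbb E_t\langle\omega_*,U_t\rangle\le-c+2\theta_t$. Since $|\sum_{t\le T}\langle\omega_*,U_t\rangle|=O(\sqrt T)$, averaging proves (a).

(b) Here $\theta_t\in\{0,\pi\}$ and $\mathbb E(s_1-s_m)\ge2/3$. By (1) and (2), $\mathbb E_t(Z_{t+1}-Z_t)$ is at most $-\varepsilon^2/3$ if $\theta_t=0$, and at most $4$ otherwise. By (3), $|Z_{T+1}|=O(\sqrt T)$. Every limit point $P$ of the expected fraction of reversed lists thus satisfies $4P\ge(1-P)\varepsilon^2/3$, which gives $P\ge\varepsilon^2/13$.

(c) Take $\omega_*=(1,0)$ and $g(u)=\frac14+\frac u8$. First let the candidates be uniform on the three points
$$P_1=(-\tfrac12,0),\qquad P_2=(0,\tfrac12),\qquad P_3=(\tfrac12,0).$$
Their click log-odds are $\lambda_1=\log\frac3{13}$, $\lambda_2=\log\frac13$ and $\lambda_3=\log\frac5{11}$. The contribution of the pair $\{P_i,P_j\}$ to $\mathcal L$ is minimal exactly when $\langle\omega,P_i-P_j\rangle=\lambda_i-\lambda_j$. The points are affinely independent, so a unique $\omega^\circ$ satisfies these equations, and it is the unique minimizer. Its second coordinate is
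$$2\lambda_2-\lambda_1-\lambda_3=\log\tfrac{143}{135}\ne0 .$$

Now spread each point uniformly over a small disc, so that Assumption 2 holds. As the radius tends to zero, the strictly convex losses converge locally uniformly to the loss above, and their minimizers converge to $\omega^\circ$. Any sufficiently small fixed radius gives the claim. ∎
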